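\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The Exact $1/\mathsf{d_{max}}$ Term for Correlated Sources over a Time-Asynchronous Gaussian Multiple Access Relay Channel with Strong Source--Relay Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless transmission of correlated discrete memoryless sources over a $K$-user Gaussian multiple access relay channel whose nodes have unknown offsets of at most $D=\mathsf{d_{max}}$ symbols. Under gain conditions that let the relay decode, separate source and channel coding is known to attain the optimal rate $r_\infty$ when $D\to\infty$ and $D/n\to0$, where $n$ is the block length. We determine the next term. Suppose that the gain conditions hold strictly, or that the relay is absent. Then the optimal rate for a fixed delay bound is $r_\infty+\Gamma/D+o(1/D)$, where $\Gamma$ is given by a variational formula in second moments. The same expansion holds when $D$ grows with $n$, provided that $D^2\log n=o(n)$ and the allowed error probability is at least $1/n$ and is $o(1/D)$. The constant is positive if all links to the destination, including the relay's, are nonzero. If the users' direct links are nonzero and only the joint entropy constraint is tight, the formula is single-letter in the source, and separation loses a rate of order $1/D$ as soon as two of the sources are dependent. For all gains and every $D$, the known necessary conditions remain valid after adding $(K+2)/(D+1)$ nats.
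\end{abstract}

\section{Introduction}

Transmitters that observe correlated data can send correlated signals, and a relay that has decoded the data can join them. If the signals arrive aligned, they add coherently. Clock offsets destroy this alignment, but the offsets in a real network are confined to a finite range. It is therefore natural to ask how much of the coherent gain survives a given timing uncertainty, and whether joint source-channel coding is needed to collect it.

For independent messages, Cover, McEliece and Posner \cite{CMP} showed that offsets much smaller than the block length do not change the capacity region of a multiple access channel (MAC). Unrestricted offsets remove the convex hull from that region \cite{Pol,HH}. Cooperation under a bounded unknown delay was studied by Yemini, Somekh-Baruch and Leshem. For state-dependent channels they gave an achievable rate in which the side information is weighted by the reciprocal of the number of possible delays \cite{YSL1}. For the cognitive MAC they gave inner and outer bounds, including Gaussian ones \cite{YSL2}.

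For correlated sources, Cover, El Gamal and Salehi \cite{CES} showed that separation is suboptimal on a synchronous MAC, and Dueck \cite{Due} showed that their scheme is not optimal either. Separation does hold on the Gaussian MAC with phases unknown to the transmitters \cite{AKC}. Under gain conditions it also holds on phase-incoherent and fading multiple access relay channels (MARCs) \cite{SAM,MDG1}. Joint schemes for the synchronous MARC appear in \cite{MDG2}.

The closest work is that of Ebrahimzadeh Saffar, Badiei Khuzani and Mitran \cite{SKM} on the Gaussian time-asynchronous MARC (TA-MARC). They assume that the delay bound satisfies $D\to\infty$ and $D/n\to0$. For strong source--relay links they find the optimal rate $r_\infty$, in source symbols per channel use, and show that separation attains it. Their theorem does not cover bounded delays or describe the dependence on $D$. Balancing the error terms of their converse at a fixed $D$ leaves a remainder of order $\sqrt{(\log D)/D}$, with gain-dependent constants, and their scheme does not exceed $r_\infty$.

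Here we find the dependence on $D$ up to $o(1/D)$. Let $m^*$ be the largest number of source symbols that can be sent in $n$ channel uses with error probability at most $\epsilon$. Under a relay condition implied by the strict form of the gain conditions of \cite{SKM}, we prove that
\[
m^*=nr_\infty+(\Gamma+o(1))\frac nD+O\Big(\sqrt{n\log n}+D\log\frac nD+\epsilon n\Big)
\]
as $D\to\infty$, uniformly for large $n/D$ and small $\epsilon\ge1/n$. The leading term gives back the necessary and sufficient conditions of \cite{SKM}. The second term comes from coherent transmission in a frequency band of width of order $1/D$. When the direct links are nonzero, only the joint entropy constraint is tight and two of the sources are dependent, no separate scheme attains $\Gamma$. The constant is the value of a variational problem, for which we give bounds but no closed form.

Several ingredients are borrowed. Passing to the frequency domain and averaging over random delays is the method of \cite{SKM}. Our code uses block Markov decode-and-forward with backward decoding \cite{KGG}. It maps previously relayed source symbols to correlated inputs, as in \cite[Thm.~2]{MDG2}, which builds on \cite{CES}. The tensorization of maximal correlation and the use of normalized sums to obtain nearly Gaussian correlated variables go back to Witsenhausen \cite{Wit}. Maximal correlation was applied to the Gaussian MAC in \cite{LT}.

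Section~\ref{sec:model} gives the model, defines $\Gamma$ and proves an averaging lemma. Sections~\ref{sec:conv} and~\ref{sec:ach} contain the converse and the achievability proof. Section~\ref{sec:main} combines them into the main theorem and derives its consequences for separation. Section~\ref{sec:concl} closes with what remains open.

\section{Problem Statement and an Averaging Lemma}\label{sec:model}

{\em Notation}: Logarithms are natural, $j=\sqrt{-1}$ and $[K]=\{1,\dots,K\}$. The source $U=(U_1,\dots,U_K)$ has a finite alphabet $\mathcal U$ and positive entropy, and $U^m$ denotes $m$ independent samples of it. The letter $S$ denotes a nonempty subset of $[K]$, with $S^c=[K]\setminus S$ and $H_S=H(U_S|U_{S^c})$. The relay has index $K+1$.

We use the channel of \cite{SKM}. In terms of its gains, powers and noise variance, let $s_\ell=|g_{\ell\mathsf D}|^2P_\ell/N$ and $t_\ell=|g_{\ell\mathsf R}|^2P_\ell/N$. After scaling and rotating the signals, the destination and the relay receive
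\begin{equation}
Y[i]=\sum_{\ell=1}^{K+1}\sqrt{s_\ell}\,X_\ell[i-d_\ell]+Z[i],\qquad
Y_{\mathsf R}[i]=\sum_{\ell=1}^{K}h_\ell X_\ell[i-d_\ell]+Z_{\mathsf R}[i]
\end{equation}
for $0\le i<n+D$. Here $|h_\ell|^2=t_\ell$, all noise samples are independent $\mathcal{CN}(0,1)$, the inputs vanish outside $\{0,\dots,n-1\}$, and $d\in\{0,\dots,D\}^{K+1}$. The case $s_{K+1}=0$ is the MAC without a relay.

\begin{definition}
In an $(m,n,D,\epsilon)$ code, $X_\ell$ is a function of $U_\ell^m$ for $\ell\le K$, and $X_{K+1}[i]$ is a function of $Y_{\mathsf R}[0],\dots,Y_{\mathsf R}[i-1]$. The destination estimates $U^m$ from $(Y,d)$. For every $d$, the error probability is at most $\epsilon$ and $\E\sum_i|X_\ell[i]|^2\le n$ for all $\ell$. The largest possible $m$ is denoted by $m^*(n,D,\epsilon)$. For fixed $D$, the optimal rate $r^*(D)$ is the supremum of $\liminf m_n/n$ over sequences of $(m_n,n,D,\epsilon_n)$ codes with $\epsilon_n\to0$.
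\end{definition}

A code for one delay bound also serves for a smaller one, since the additional output samples are then pure noise. Hence $r^*(D)$ is nonincreasing. Put
\[
\sigma_S=1+s_{K+1}+\sum_{\ell\in S}s_\ell,\qquad
r_\infty=\min_{S:\,H_S>0}\frac{\log\sigma_S}{H_S},
\]
and let $\cA$ be the family of sets that attain the minimum. We call these sets {\em tight}. Achievability will be proved under the {\em relay condition}
\begin{equation}\label{eq:R}
s_{K+1}=0,\qquad\text{or}\qquad r_\infty H_S<\log\Big(1+\sum_{\ell\in S}t_\ell\Big)\ \text{ for all }S.
\end{equation}
The gain conditions of \cite{SKM} are $1+\sum_{\ell\in S}t_\ell\ge\sigma_S$ for all $S$. Their strict form implies \eqref{eq:R} for every source.

The next definition describes what the nodes can deliver at one frequency.

\begin{definition}
A {\em pattern} of length $k$ is a tuple $F=(f_1,\dots,f_{K+1},q)$. For $\ell\le K$, $f_\ell$ is a zero-mean complex function of $U_\ell^k$. The entry $f_{K+1}$ is a zero-mean complex function of $U^k$, and $q\ge0$. We require $f_\ell=0$ if $s_\ell=0$, and $q=0$ if $s_{K+1}=0$. Let $\|f\|_S^2=\E|f-\E[f|U_{S^c}^k]|^2$, with associated inner product $\langle\cdot,\cdot\rangle_S$. For $\theta\in\mathbb R^{K+1}$, define
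\begin{align}
v_S(F,\theta)&=q+\Big\|\sum_{\ell=1}^{K+1}e^{-j\theta_\ell}f_\ell\Big\|_S^2,\qquad
p_S(F)=q+\sum_{\ell\in S\cup\{K+1\}}\E|f_\ell|^2,\nonumber\\
J_S(F,\theta)&=\log\frac{1+v_S(F,\theta)}{\sigma_S}-\frac{1+p_S(F)}{\sigma_S}+1 .
\end{align}
\end{definition}

Note that $\|f_\ell\|_S=0$ for $\ell\in S^c$. The number $q$ is the power of a relay component uncorrelated with the sources. The quantity $J_S$ is the rate gained over white independent inputs, less the first-order cost of the power taken from other frequencies.

The {\em mixture} of $M$ patterns is obtained by evaluating them on disjoint source segments, adding the corresponding functions, dividing by $\sqrt M$, and averaging the values of $q$. Cross terms vanish, so $v_S$ and $p_S$ of the mixture are the averages of those of its constituents. By concavity, $J_S$ of the mixture is at least the average of their $J_S$.

\begin{definition}
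A {\em design} consists of $L>0$ and a pattern-valued step function $F(\nu,x)$ on $[-L,L]\times[0,1]^{K+1}$, such that $f_1,\dots,f_K$ do not depend on $x$ and $(f_{K+1},q)$ does not depend on $x_{K+1}$. A step function is one that is constant on each cell of a product of finite interval partitions. Set
\begin{equation}\label{eq:Gamma}
G_S=\inf_{x\in[0,1]^{K+1}}\frac1{2\pi}\int_{-L}^{L}J_S\big(F(\nu,x),\nu x\big)\,d\nu,
\qquad
\Gamma=\sup_{\text{designs}}\ \min_{S\in\cA}\frac{G_S}{H_S}.
\end{equation}
\end{definition}

Here $x$ stands for $d/D$, and $\nu$ for $D$ times the angular frequency. The relay may use $x_1,\dots,x_K$ because it can measure the users' delays. The constant $\Gamma$ depends only on the source law and on $s_1,\dots,s_{K+1}$.

The converse rests on the following bound, which is quadratic in the characteristic function of the delays and does not involve the gains.

\begin{lemma}\label{lem:key}
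Let $u_1,\dots,u_{K+1}$ be i.i.d.\ real random variables, and let $\phi(\omega)=|\E e^{-j\omega u_1}|$. Let $F_u$ range over finitely many patterns, with $f_1,\dots,f_K$ fixed and $(f_{K+1},q)$ a function of $u_1,\dots,u_K$. Then, for all $S$, $\theta$ and $\omega$,
\begin{equation}
\E_u J_S(F_u,\theta+\omega u)\le(|S|+1)\,\phi(\omega)^2+\phi(\omega)\phi(2\omega).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\phi_1=\phi(\omega)$, $\phi_2=\phi(2\omega)$, $z_\ell=e^{-j(\theta_\ell+\omega u_\ell)}$ and $V=\sum_{\ell\in S}z_\ell f_\ell$. Then $1+v_S=\Lambda(1+w)$, where
\[
\Lambda=1+q+\|V\|_S^2+\|f_{K+1}\|_S^2,\qquad w=\Re(\zeta z_{K+1}),\qquad \zeta=2\langle f_{K+1},V\rangle_S/\Lambda .
\]
We have $|\zeta|<1$, and neither $\zeta$ nor $\Lambda$ depends on $u_{K+1}$. Averaging over $u_{K+1}$ alone gives $\E w\le|\zeta|\phi_1$. Since $2w^2=|\zeta|^2+\Re(\zeta^2z_{K+1}^2)$, it also gives $\E w^2\ge|\zeta|^2(1-\phi_2)/2$. The inequality $\log(1+w)\le w-w^2/4$, valid on $(-1,1]$, now yields
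\begin{equation}\label{eq:k1}
\E\log(1+w)\le(1-\phi_2)\Big(|\zeta|\phi_1-\frac{|\zeta|^2}8\Big)+|\zeta|\phi_1\phi_2\le2\phi_1^2+\phi_1\phi_2 .
\end{equation}
Next, independence of the $z_\ell$ gives
\[
\E_u\|V\|_S^2\le\sum_{\ell\in S}\|f_\ell\|_S^2+\phi_1^2\sum_{\ell\ne\ell'\in S}\|f_\ell\|_S\|f_{\ell'}\|_S
\le\big(1+(|S|-1)\phi_1^2\big)\sum_{\ell\in S}\|f_\ell\|_S^2 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:k2}
\E_u\log\Lambda\le\log(1+\E_up_S)+(|S|-1)\phi_1^2 .
\end{equation}
Add \eqref{eq:k1} and \eqref{eq:k2}, and use $\log y-y+1\le0$ with $y=(1+\E_up_S)/\sigma_S$.
\end{IEEEproof}

Apply the lemma to a design, with $u=x$ uniform on $[0,1]^{K+1}$. Plancherel's theorem and the Cauchy--Schwarz inequality give $G_S\le|S|+2$. Letting $L\to0$ with a constant pattern gives $\Gamma\ge0$. Thus
\begin{equation}\label{eq:Gbound}
0\le\Gamma\le\min_{S\in\cA}\frac{|S|+2}{H_S}.
\end{equation}

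\section{Converse}\label{sec:conv}

No condition on the gains is used in this section. For a given code, let
\[
e_S=\min_d\frac{I_d(U_S^m;Y|U_{S^c}^m)}{n+D}-\log\sigma_S ,
\]
where $I_d$ is computed under the delays $d$. By Fano's inequality,
\begin{equation}\label{eq:fano}
m\big(H_S-\epsilon\log|\mathcal U|\big)\le(n+D)(\log\sigma_S+e_S)+\log2 .
\end{equation}

\begin{lemma}\label{lem:conv}
(a) Every code satisfies $e_S\le(|S|+2)/(D+1)$ for all $S$.

(b) For each $\eta\in(0,1/2)$ there is a $D_0$, depending only on $\eta$, $K$ and $s_1,\dots,s_{K+1}$, with the following property. For every code with $D\ge D_0$, there is a design such that $G_S\ge(1-\eta)De_S-3\eta$ for all $S$ with $e_S\ge0$.
\end{lemma}

\begin{IEEEproof}
Put $n'=n+D$ and
\[
\hat X_\ell(\omega)=\sqrt{s_\ell/n'}\sum_iX_\ell[i]e^{-j\omega i},\qquad
\hat Y(\omega)=\frac1{\sqrt{n'}}\sum_iY[i]e^{-j\omega i},
\]
with $\hat Z$ defined like $\hat Y$. Every delayed codeword lies inside the observation window, so $\hat Y=\sum_\ell e^{-j\omega d_\ell}\hat X_\ell+\hat Z$ exactly. Define a pattern $F(\omega,d)$ of length $m$ by
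\[
f_\ell=\E[\hat X_\ell|U^m]-\E\hat X_\ell,\qquad q=\E\big|\hat X_{K+1}-\E[\hat X_{K+1}|U^m]\big|^2 .
\]
It is continuous in $\omega$. Its first $K$ entries do not depend on $d$, and no entry depends on $d_{K+1}$. Moreover,
\[
\E\big|\hat Y(\omega)-\E[\hat Y(\omega)|U_{S^c}^m]\big|^2=1+v_S(F(\omega,d),\omega d).
\]

For every $\omega_0$, the map from $Y$ to $(\hat Y(\omega_0+2\pi i/n'))_{0\le i<n'}$ is unitary. Also, $I_d(U_S^m;Y|U_{S^c}^m)\le h(Y|U_{S^c}^m)-h(Z)$. Apply the Gaussian entropy bound to each transformed coordinate and average over $\omega_0$. This gives
\[
\frac1{n'}I_d(U_S^m;Y|U_{S^c}^m)\le\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+v_S(F(\omega,d),\omega d)\big)\,d\omega .
\]
Parseval's identity and the power constraints give $\frac1{2\pi}\int_{-\pi}^{\pi}(1+p_S)\,d\omega\le\sigma_S$. Therefore
\begin{equation}\label{eq:spec}
e_S\le\frac1{2\pi}\int_{-\pi}^{\pi}J_S(F(\omega,d),\omega d)\,d\omega\qquad\text{for every }d .
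\end{equation}

If $u_1$ is uniform on $\{0,\dots,M-1\}$, then
\begin{equation}\label{eq:phi}
\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\omega)^2d\omega=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(2\omega)^2d\omega=\frac1M,
\qquad \phi(\omega)\le\frac{\pi}{M|\omega|}\quad(0<|\omega|\le\pi).
\end{equation}
To prove (a), average \eqref{eq:spec} over uniform $d$. Then use Lemma~\ref{lem:key}, \eqref{eq:phi} with $M=D+1$, and the Cauchy--Schwarz inequality.

We prove (b) in two steps.

{\em Restriction to a narrow band}: Let $M=\lceil\eta D\rceil$ and $D'=D-M+1$, so that $D'\ge(1-\eta)D$ and $M\ge\eta D'$. Choose $L$ so large that $\tau=\pi/(\eta L)$ satisfies $(K+1)\tau+\sqrt\tau\le\eta^2$. Take $D$ large enough that $L/D'<\pi$.

Fix $d\in\{0,\dots,D'\}^{K+1}$. Apply \eqref{eq:spec} to $d+u$ and average over $u$ uniform on $\{0,\dots,M-1\}^{K+1}$. By \eqref{eq:phi},
\[
\frac1{2\pi}\int_{L/D'<|\omega|\le\pi}\phi(\omega)^2d\omega\le\frac{\pi D'}{M^2L}\le\frac\tau M .
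\]
By Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality, these frequencies contribute at most $((K+1)\tau+\sqrt\tau)/M\le\eta/D'$ to the average.

For the other frequencies, multiply the $\ell$th function of $F(\omega,d+u)$ by $e^{-j\omega u_\ell}$, and let $\bar F(\omega,d)$ be the mixture of the resulting patterns over all $u$. Again, its first $K$ entries do not depend on $d$, and no entry depends on $d_{K+1}$. It satisfies
\[
J_S(\bar F(\omega,d),\omega d)\ge\E_uJ_S\big(F(\omega,d+u),\omega(d+u)\big).
\]
Substituting $\nu=D'\omega$, we obtain
\begin{equation}\label{eq:grid}
\frac1{2\pi}\int_{-L}^{L}J_S\big(\bar F(\nu/D',d),\nu d/D'\big)\,d\nu\ge D'e_S-\eta .
\end{equation}

{\em Passage to real delays}: Every pattern satisfies $v_S\le(K+1)p_S$. Together with $\log y\le y/2+\log2-1$, this gives
\[
p_S\le2\sigma_S\big(\log(2K+2)-J_S(F,\theta)\big).
\]
If $\|\theta'-\theta\|_\infty\le L/D'$, expanding the square in $v_S$ shows that $|v_S(F,\theta')-v_S(F,\theta)|\le2(K+1)p_SL/D'$. Since $\log(1+v)$ is $1$-Lipschitz for $v\ge0$,
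\begin{equation}\label{eq:lip}
J_S(F,\theta')\ge(1+\beta)J_S(F,\theta)-\beta\log(2K+2),\qquad\beta=4(K+1)\sigma_SL/D' .
\end{equation}
For $x\in[0,1]^{K+1}$, use the pattern $\bar F(\nu/D',d)$ with $d_\ell=\lfloor D'x_\ell\rfloor$. If $e_S\ge0$, then by \eqref{eq:grid} and \eqref{eq:lip} the normalized integral in \eqref{eq:Gamma} is at least
\[
D'e_S-\eta-\beta\big(\eta+L\log(2K+2)\big).
\]
For a $D_0$ of the stated kind and $D\ge D_0$, this is at least $D'e_S-2\eta$. Finally, $\bar F$ is uniformly continuous in $\nu$ for each of the finitely many $d$. Replacing it by a sufficiently fine step function of $\nu$ loses at most $\eta$ more, and produces a design.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}

The scheme sends the patterns of a design in a band of width $2L/D$ and Gaussian codewords elsewhere. We first need patterns whose mutual information is nearly that of Gaussian signals. Define
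\[
I_S(F,\theta)=h\Big(\sum_{\ell=1}^{K+1}e^{-j\theta_\ell}f_\ell+\sqrt q\,\xi+Z\,\Big|\,U_{S^c}^k\Big)-\log(\pi e),
\]
where $\xi$ and $Z$ are $\mathcal{CN}(0,1)$, independent of each other and of the source.

\begin{lemma}\label{lem:clt}
Let $F^{(M)}$ be the mixture of $M$ copies of $F$ and $M$ copies of $(jf_1,\dots,jf_{K+1},q)$. It has the same $v_S$ and $p_S$ as $F$. For every $\eta>0$ and all large $M$,
\[
I_S(F^{(M)},\theta)\ge\log(1+v_S(F,\theta))-\eta\qquad\text{for all }S\text{ and }\theta .
\]
\end{lemma}

The proof is given in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:ach}
Assume \eqref{eq:R} and let $\gamma<\Gamma$. There is a constant $c$ such that, whenever $D\ge c$ and $n\ge cD$, an $(m,n,D,1/n)$ code exists for every nonnegative integer
\[
m\le n\Big(r_\infty+\frac\gamma D\Big)-c\Big(\sqrt{n\log n}+D\log\frac nD\Big).
\]
\end{lemma}

\begin{IEEEproof}
If $r_\infty=0$, a tight set has $\sigma_S=1$ and $J_S\equiv0$. Then $\Gamma=0$ and there is nothing to prove. So let $r_\infty>0$ and $r=r_\infty+\gamma/D$. If $s_{K+1}=0$, all steps involving the relay are omitted.

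Choose a design and $\eta>0$ such that
\begin{equation}\label{eq:margin}
G_S-\eta L/\pi>\gamma H_S\qquad\text{for all }S\in\cA .
\end{equation}
Pad its finitely many patterns to a common length and apply Lemma~\ref{lem:clt} with a common $M$. We may then assume that every pattern has length $k$ and satisfies $I_S\ge\log(1+v_S)-\eta$. By \eqref{eq:R}, we can fix $\lambda\in(1,2]$ such that
\begin{equation}\label{eq:lambda}
\lambda r_\infty H_S<\log\Big(1+\sum_{\ell\in S}t_\ell\Big)\qquad\text{for all }S ;
\end{equation}
without a relay, take $\lambda=2$.

Large constants $c_1,c_2,c_0,c$ will be chosen in this order. The constants in $O(\cdot)$ depend only on the source, the channel and the choices already made. An event is called {\em rare} if its probability is at most $n^{-K-4}$.

{\em Frames}: Transmission consists of $K$ pilot slots of length $D+1$, followed by frames $b=0,\dots,B$ of lengths $T_b+D$, where $T_b=\lfloor T_*\lambda^b\rfloor$. Start with $T_*=c_0(D+\log n)$ and take the largest $B$ for which
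\[
K(D+1)+\sum_{b=0}^B(T_*\lambda^b+D)\le n .
\]
Then increase $T_*$ until equality holds. By maximality of $B$, this multiplies $T_*$ by at most $4$. Let $\Delta_b=\sqrt{T_b\log n}+D$. We have $B=O(\log(n/D))$, $\Delta_b\ge\log n$, $\Delta_b/T_b=O(c_0^{-1/2})$ and
\begin{align}
\sum_b\Delta_b&=O\big(\sqrt{n\log n}+D\log(n/D)\big),\nonumber\\
n-\sum_{b\ge1}T_b&=O\big(c_0(D+\log n)+D\log(n/D)\big).\label{eq:count}
\end{align}
Divide the source into blocks $W_1,\dots,W_B$, where $W_b$ has $m_b=\lfloor rT_b-c_2\Delta_b\rfloor\ge r_\infty T_b/2$ samples. User $\ell$ observes the component $W_{b,\ell}$. The blocks $W_0$ and $W_{B+1}$ are empty.

User $\ell$ sends one pulse of energy $\frac12c_1\log n$ at the start of pilot slot $\ell$. The relay estimates $d_\ell$ by the position of the sample of largest modulus in that slot. Condition \eqref{eq:R} gives $t_\ell>0$, so an error is rare when $c_1$ is large.

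Within a frame, write $T=T_b$ and $\Delta=\Delta_b$. The {\em carriers} are the $T$ multiples of $2\pi/T$ in $(-\pi,\pi]$. Node $\ell$ selects symbols $\tilde X_\ell(\omega)$ and sends $T^{-1/2}\sum_\omega\tilde X_\ell(\omega)e^{j\omega i}$ for $0\le i<T+D$. The destination keeps the samples $D\le i<T+D$ and takes their Fourier transform, obtaining
\[
\tilde Y(\omega)=\sum_\ell\sqrt{s_\ell}\,e^{-j\omega d_\ell}\tilde X_\ell(\omega)+\tilde Z(\omega)
\]
with independent $\mathcal{CN}(0,1)$ noises. The relay does the same with its own signal. A carrier is {\em inner} if $|\omega|\le L/D$, and {\em outer} otherwise. There are $TL/(\pi D)+O(1)$ inner carriers. For $b\ge1$ and large $D$, we can therefore assign them disjoint segments of $W_b$ of length $k$.

{\em Encoding}: For each frame, independently draw codewords $\xi_\ell(w,w')\in\mathbb C^T$ for all values $(w,w')$ of $(W_{b,\ell},W_{b+1,\ell})$, and $\xi_{K+1}(w)\in\mathbb C^T$ for all values $w$ of $W_b$. All entries are i.i.d.\ $\mathcal{CN}(0,1)$. In frame $b\ge1$ the nodes send the following symbols.
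\begin{center}
\begin{tabular}{|c|c|c|}\hline
Node & Inner carrier $\omega$ & Outer carrier $\omega$\\\hline
$\ell\le K$ & $f_\ell/\sqrt{s_\ell}$ & $\sqrt{a_\ell}\,\xi_\ell(W_{b,\ell},W_{b+1,\ell})[\omega]$\\\hline
$K+1$ & $\big(f_{K+1}+\sqrt q\,\xi_{K+1}(W_b)[\omega]\big)/\sqrt{s_{K+1}}$ & $\sqrt{a_{K+1}}\,\xi_{K+1}(W_b)[\omega]$\\\hline
\end{tabular}
\end{center}
The pattern is $F(\omega D,d/D)$, evaluated on the segment assigned to $\omega$, and $0/0$ is read as $0$. The relay uses its estimates of $W_b$ and $d_1,\dots,d_K$. In frame $0$, only the users transmit, and only on outer carriers.

We analyze the idealized system in which all earlier estimates are replaced by the true values. The actual system coincides with it unless one of the events considered here occurs. Choose $a_\ell$ so that
\begin{equation}\label{eq:energy}
\sum_\omega\E|\tilde X_\ell(\omega)|^2=T-c_1\Delta .
\end{equation}
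Then $a_\ell=1+O(1/D+c_1c_0^{-1/2})\in[1/2,2]$. Only $a_{K+1}$ depends on the delays, and only on $d_1,\dots,d_K$.

We use Bernstein's inequality \cite[Thm.~2.8.1]{Ver} in the following form. If $T\ge\log n$, a sum of $O(T)$ independent, uniformly subexponential variables lies within $O(\sqrt{T\log n})$ of its mean, except on a rare event.

{\em Power}: The symbols $\tilde X_\ell(\omega)$ are independent over $\omega$, zero-mean and uniformly sub-Gaussian. The energy of a frame is $\|\tilde X_\ell\|^2+\|\Pi\tilde X_\ell\|^2$, where $\Pi$ consists of $D$ rows of a unitary matrix. Except on a rare event, the first term is at most $T-c_1\Delta+O(\Delta)$. For the second, apply the sub-Gaussian tail bound along each point of a $1/2$-net of the unit sphere of $\mathbb C^D$ with at most $5^{2D}$ points. This gives $\|\Pi\tilde X_\ell\|^2=O(D+\log n)=O(\Delta)$, except on a rare event.

For large $c_1$, the frame energy is thus at most $T-\frac12c_1\log n$, which also pays for the pilot. A node that is about to exceed total energy $n$ stops transmitting. The power constraints then hold surely.

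{\em Decoding at the destination}: For $b=B,\dots,1$, the destination decodes $W_b$ from frame $b$, knowing $W_{b+1}$. Let $\chi_\omega$ consist of all nodes' codeword entries at $\omega$ and, for an inner carrier, the assigned source segment. Let $\chi_{\omega,S^c}$ be the part belonging to the users in $S^c$. A candidate $w$ for $W_b$ determines these variables. Put
\[
\imath_S(w)=\sum_\omega\log\frac{p(\tilde Y(\omega)\,|\,\chi_\omega(w))}{p(\tilde Y(\omega)\,|\,\chi_{\omega,S^c}(w))},
\]
where the densities are those of the random ensemble. The decoder looks for a unique $w$ with $p(w)>0$ such that
\begin{equation}\label{eq:test}
\imath_S(w)+\log p(w_S|w_{S^c})\ge(K+4)\log n\qquad\text{for all }S\text{ with }H_S>0 .
\end{equation}

Consider the candidates that differ from $W_b$ in exactly the components $S$. They exist only if $H_S>0$. Condition on the source, the transmitted codewords and the output. The codewords of such a candidate for the nodes in $S\cup\{K+1\}$ are still independent standard Gaussian vectors. By Markov's inequality, the candidate passes with probability at most $n^{-K-4}p(w_S|w_{S^c})\E e^{\imath_S(w)}$. Averaging the numerator of $e^{\imath_S}$ over these codewords and over $p(w_S|w_{S^c})$ gives its denominator. The bounds therefore sum to at most $n^{-K-4}$.

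For the true block, the terms of $\imath_S$ are independent. Each denominator is a mixture of Gaussian densities with bounded means and with variances in $[1,O(1)]$. Each term is therefore $O(1+|\tilde Z(\omega)|^2+\sum_\ell|\xi_\ell[\omega]|^2)$ in absolute value, and so is uniformly subexponential. The source term in \eqref{eq:test} is a sum of bounded i.i.d.\ variables. Except on rare events, the left side of \eqref{eq:test} is thus at least $\E\imath_S-m_bH_S-O(\Delta)$.

To compute the mean, let $T_{\rm o}$ be the number of outer carriers and define $y$ by
\[
1+\sum_{\ell\in S\cup\{K+1\}}a_\ell s_\ell=\sigma_S(1+y).
\]
Multiplying \eqref{eq:energy} by $s_\ell$ and summing over $S\cup\{K+1\}$ gives
\[
T_{\rm o}\,y=\sum_{\omega\text{ inner}}\Big(1-\frac{1+p_S}{\sigma_S}\Big)-O(c_1\Delta).
\]
Hence $|y|\le1/2$ and $T_{\rm o}y^2=O(T/D^2+c_1\Delta)$. Using $\log(1+y)\ge y-y^2$, we find
\begin{align*}
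\E\imath_S&\ge T_{\rm o}\log\big(\sigma_S(1+y)\big)+\sum_{\omega\text{ inner}}\big(\log(1+v_S)-\eta\big)\\
&\ge T\log\sigma_S+\sum_{\omega\text{ inner}}\big(J_S(F(\omega D,d/D),\omega d)-\eta\big)-O(T/D^2+c_1\Delta)\\
&\stackrel{\rm(a)}{\ge}T\Big(\log\sigma_S+\frac{G_S-\eta L/\pi}{D}\Big)-O(T/D^2+c_1\Delta)\\
&\stackrel{\rm(b)}{\ge}rTH_S-O(c_1\Delta).
\end{align*}
In (a), the sum equals $T/(2\pi D)$ times the corresponding integral over $\nu$, up to $O(1)$. This holds because the integrand is bounded and of bounded variation, uniformly in $x$. Step (b) holds for large $D$, by \eqref{eq:margin} if $S$ is tight and by $\log\sigma_S>r_\infty H_S$ otherwise. Since $m_b\le rT-c_2\Delta$, the true block passes \eqref{eq:test}, except on rare events, when $c_2$ is large.

{\em Decoding at the relay}: The relay decodes $W_b$ from the outer carriers of frame $b-1$, knowing $W_{b-1}$. It has these samples before it begins frame $b$. It uses \eqref{eq:test} with its own output and channel densities, and the bound on false candidates is unchanged. For the true block,
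\[
\E\imath_S=T_{\rm o}\log\Big(1+\sum_{\ell\in S}a_\ell t_\ell\Big),
\]
with $T_{\rm o}$ and $a_\ell$ taken from frame $b-1$. As $c_0$ and $D$ grow, $T_{\rm o}/T_{b-1}$ and $a_\ell$ tend to $1$, and $m_b/T_{b-1}\le\lambda r_\infty+o(1)$. By \eqref{eq:lambda}, $\E\imath_S-m_bH_S$ is then at least a fixed positive multiple of $T_{b-1}$. For large $c_0$, this exceeds the threshold plus the fluctuations, both of which are $O(\Delta_{b-1})$.

{\em Choice of a code}: There are $O(n)$ rare events for each of at most $n^{K+1}$ delay vectors. For some codebook, the sum of the error probabilities over all $d$ is therefore $O(n^{-2})\le1/n$. By \eqref{eq:count}, $\sum_bm_b$ is at least the bound in the lemma. For a smaller $m$, fix the surplus source samples at the value that minimizes this sum of error probabilities. The power constraints are preserved because they hold surely.
\end{IEEEproof}

\section{Coding Theorems and the Cost of Separation}\label{sec:main}

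The two preceding sections give our main result.

\begin{theorem}\label{thm:main}
{\em Transmission over a Gaussian TA-MARC with Delay Bound $D$}: For all gains and every $D\ge0$,
\begin{equation}\label{eq:outer}
r^*(D)\,H_S\le\log\sigma_S+\frac{|S|+2}{D+1}\qquad\text{for all }S .
\end{equation}
Suppose that the relay condition \eqref{eq:R} holds. For every $\delta>0$ there is a constant $c$, depending only on $\delta$, the source and the channel, such that
\begin{equation}\label{eq:main}
\Big|m^*(n,D,\epsilon)-nr_\infty-\Gamma\frac nD\Big|\le\delta\frac nD+c\Big(\sqrt{n\log n}+D\log\frac nD+\epsilon n\Big)
\end{equation}
whenever $D\ge c$, $n\ge cD$ and $1/n\le\epsilon\le1/c$. In particular, under \eqref{eq:R}:
\begin{enumerate}
\item $r^*(D)=r_\infty+\Gamma/D+o(1/D)$ as $D\to\infty$.
\item If $D_n\to\infty$, $D_n^2\log n=o(n)$ and $1/n\le\epsilon_n=o(1/D_n)$, then
\[
m^*(n,D_n,\epsilon_n)=nr_\infty+(\Gamma+o(1))\,n/D_n .
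\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Inequality \eqref{eq:outer} follows from \eqref{eq:fano} and Lemma~\ref{lem:conv}(a). The lower bound in \eqref{eq:main} is Lemma~\ref{lem:ach} with $\gamma=\Gamma-\delta$.

For the upper bound, we claim that for large $D$ every code has a tight set $S$ with $e_S\le(\Gamma+\delta)H_S/D$. If some tight set has $e_S<0$, this follows from $\Gamma\ge0$. Otherwise take the design of Lemma~\ref{lem:conv}(b). By \eqref{eq:Gamma}, some tight set has $G_S\le\Gamma H_S$, so $(1-\eta)De_S\le\Gamma H_S+3\eta$. A small $\eta$ proves the claim. Using this $S$ in \eqref{eq:fano} gives
\[
m\le n\big(r_\infty+(\Gamma+\delta)/D\big)+c(D+\epsilon n).
\]
Statements 1) and 2) follow from \eqref{eq:main} because $\delta$ is arbitrary.
\end{IEEEproof}

\begin{remark}
The conditions of \cite{SKM} for $m=n$ follow from the leading term. If $D_n\to\infty$, a reliable sequence of codes eventually works for each fixed $D$, so \eqref{eq:outer} gives $H_S\le\log\sigma_S$. This does not require $D_n/n\to0$. Conversely, suppose that $r_\infty>1$ and that the gain conditions of \cite{SKM} hold. If a relay is present, a slight reduction of its power makes them strict and keeps $r_\infty>1$. Lemma~\ref{lem:ach} then gives reliable codes with $m=n$ whenever $D_n\to\infty$ and $D_n/n\to0$.
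\end{remark}

We now examine the constant. Write $\sigma=\sigma_{[K]}$. For a cone $\cK$ of positive semidefinite $K\times K$ matrices, define
\begin{equation}\label{eq:Phi}
\Phi(\cK)=\sup_{L,Q}\ \inf_{x\in[0,1]^{K+1}}\frac1{2\pi}\int_{-L}^{L}\Big[\log\frac{1+\sum_{\ell,\ell'}Q_{\ell\ell'}e^{-j\nu(x_\ell-x_{\ell'})}}{\sigma}-\frac{1+\operatorname{tr}Q}{\sigma}+1\Big]d\nu .
\end{equation}
Here $Q=Q(\nu,x)$ is a positive semidefinite $(K+1)\times(K+1)$ step function that does not depend on $x_{K+1}$. Its leading $K\times K$ block lies in $\cK$ and depends only on $\nu$. Its last row and column vanish if $s_{K+1}=0$. Let $\cK_U$ be the convex cone generated by the covariance matrices of $(\varphi_1(U_1),\dots,\varphi_K(U_K))$, where the $\varphi_\ell$ are complex functions of a single sample.

\begin{theorem}\label{thm:const}
Let $s_1,\dots,s_K>0$.

(a) If $s_{K+1}>0$, then $\Gamma>0$. If \eqref{eq:R} also holds, then $r^*(D)>r_\infty$ for every finite $D$, and the difference is $\Theta(1/D)$.

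(b) If $\cA=\{[K]\}$, then $\Gamma=\Phi(\cK_U)/H(U)$. For $K=2$,
\[
\cK_U=\{\Sigma\succeq0:\ |\Sigma_{12}|^2\le\rho^2\Sigma_{11}\Sigma_{22}\},
\]
where $\rho$ is the maximal correlation of $U_1$ and $U_2$, that is, the largest correlation coefficient between real functions of them.
\end{theorem}

\begin{IEEEproof}
If $S$ is tight and $\ell\in S$, then $H(U_\ell|U_{S^c})>0$. Otherwise $S\setminus\{\ell\}$ would have the same positive conditional entropy and a smaller $\sigma_{S\setminus\{\ell\}}$, contradicting the definition of $r_\infty$.

(a) Assign independent random signs $\psi(u_\ell^k)$ to the values of $U_\ell^k$. For a tight $S\ni\ell$, the average of $\E|\E[\psi|U_{S^c}^k]|^2$ over the signs is
\[
\Big(\sum_{u_\ell,u_{S^c}}p(u_{S^c})\,p(u_\ell|u_{S^c})^2\Big)^k,
\]
which tends to zero. After centering and normalizing, we obtain for any small $\kappa>0$ a zero-mean, unit-variance function $\psi_\ell$ with $\|\psi_\ell\|_S^2\ge1-\kappa^2$ for all tight $S\ni\ell$. Put $\psi_\ell=0$ if $\ell$ lies in no tight set. Evaluate these functions on disjoint segments, and take the constant design
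\[
L=1,\qquad f_\ell=\sqrt{s_\ell}\,\psi_\ell,\qquad f_{K+1}=\kappa\sum_{\ell\le K}f_\ell,\qquad q=s_{K+1}-\E|f_{K+1}|^2 .
\]
For tight $S$ we have $p_S=\sigma_S-1$. Since $2\cos1>1$,
\[
v_S\ge q+(1-\kappa^2)\sum_{\ell\in S}s_\ell\big|e^{-j\nu x_\ell}+\kappa e^{-j\nu x_{K+1}}\big|^2\ge\sigma_S-1+\kappa\sum_{\ell\in S}s_\ell-O(\kappa^2).
\]
For small $\kappa$, all tight sets therefore have $G_S>0$. The statements about $r^*(D)$ follow from Theorem~\ref{thm:main} and monotonicity in $D$.

(b) The covariance matrices of $(f_1,\dots,f_K)$, over patterns of all lengths, form exactly $\cK_U$. Indeed, each element of $\cK_U$ is obtained by adding functions of distinct samples. Conversely, expand $f_\ell$ into the martingale differences $\E[f_\ell|U^i]-\E[f_\ell|U^{i-1}]$. Differences with distinct $i$ are uncorrelated. Given $U^{i-1}$, the $i$th difference is a zero-mean function of the $i$th sample of $U_\ell$. The covariance matrix is thus a nonnegative combination of generators of $\cK_U$.

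Given a pattern, let $Q$ be the covariance matrix of $(f_1,\dots,f_{K+1})$ with $q$ added to its last diagonal entry. Then $J_{[K]}$ is the integrand of \eqref{eq:Phi}. Every admissible $Q$ arises in this way: take $f_{K+1}$ to be a linear combination of $f_1,\dots,f_K$ with the prescribed cross-covariances, and let $q$ be the Schur complement. This proves the formula for $\Gamma$.

For $K=2$, the displayed set is a convex cone. It contains the generators, since $\rho$ is the norm of a real operator and so also bounds complex correlations. Each of its elements is a nonnegative diagonal matrix plus the covariance matrix of complex multiples of a maximally correlated pair. Both lie in $\cK_U$, as neither source is constant.
\end{IEEEproof}

\begin{remark}
The hypothesis $\cA=\{[K]\}$ holds for every exchangeable source when $s_1=\dots=s_K>0$. For proper $S$, the chain rule then gives $H_S\le|S|H(U)/K$, and strict concavity gives $\log\sigma_S>(|S|/K)\log\sigma$. Whenever $\cA=\{[K]\}$ and $s_1,\dots,s_{K+1}>0$,
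\[
\frac{2\log2}{\pi}\cdot\frac{\sigma-1}{\sigma}\le\Gamma H(U)\le K+2 .
\]
The upper bound is \eqref{eq:Gbound}. For the lower bound, take $L=\pi$, $\E|f_1|^2=(\sigma-1)/2$, $f_{K+1}=e^{-j\nu(x_1-1/2)}f_1$ and all other entries zero. Then $J_{[K]}\ge\log(1+\frac{\sigma-1}{\sigma}\cos\frac\nu2)$. Use $\log(1+w)\ge w\log2$ on $[0,1]$, and approximate by step functions.
\end{remark}

Finally, we compare with separation. Let $r_{\rm sep}(D)$ be the supremum of the rates $r$ for which some vector $(R_\ell)$ with $\sum_{\ell\in S}R_\ell\ge rH_S$ for all $S$ lies in the capacity region of the same channel, with independent messages and delay bound $D$. This allows Slepian--Wolf coding followed by any channel code, including codes in which the relay transmits coherently with the users.

\begin{corollary}\label{cor:sep}
Assume \eqref{eq:R}, $s_1,\dots,s_K>0$ and $\cA=\{[K]\}$. If two of the sources are dependent, with maximal correlation $\rho>0$, then
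\[
\liminf_{D\to\infty}D\big(r^*(D)-r_{\rm sep}(D)\big)\ge\frac1{\pi H(U)}\log\Big(1+\frac{\rho(\sigma-1)}{8\sigma}\Big)>0 .
\]
\end{corollary}

\begin{IEEEproof}
Let $\cK_0$ be the cone of nonnegative diagonal matrices. The threshold $D_0$ in Lemma~\ref{lem:conv}(b) does not depend on the source. We may therefore apply that lemma to a channel code, with $m=1$ and $U_\ell$ the message of user $\ell$. In the resulting design, $f_1,\dots,f_K$ are independent, so $G_{[K]}\le\Phi(\cK_0)$. Fano's inequality then bounds the sum capacity, and gives
\[
r_{\rm sep}(D)H(U)\le\log\sigma+\frac{\Phi(\cK_0)+o(1)}{D}.
\]
Appendix~\ref{app:gap} shows that
\begin{equation}\label{eq:gap}
\Gamma H(U)\ge\Phi(\cK_0)+\frac1\pi\log\Big(1+\frac{\rho(\sigma-1)}{8\sigma}\Big).
\end{equation}
Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

Under the relay condition \eqref{eq:R}, the optimal rate of the Gaussian TA-MARC exceeds its limiting value by $\Gamma/D+o(1/D)$. Under the hypotheses of Corollary~\ref{cor:sep}, part of this term is available only to joint source-channel codes. Separation is then strictly suboptimal for every sufficiently large fixed delay bound, although it is optimal in the limit. We have not evaluated $\Gamma$ in closed form, and when a proper subset of the users is tight, \eqref{eq:Gamma} retains a supremum over the pattern length. The second-order term also remains open when \eqref{eq:R} fails, or when $D$ is of order $\sqrt{n/\log n}$ or larger.

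\appendices

\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}

The statement about $v_S$ and $p_S$ follows from the definition of a mixture. By compactness and continuity of $v_S$ in $\theta$, it suffices to show that
\[
\liminf I_S(F^{(M)},\theta_M)\ge\log(1+v_S(F,\theta))
\]
along any sequence with $M\to\infty$ and $\theta_M\to\theta$.

Place the two kinds of copies on the odd and even segments of an infinite source sequence, and condition on the whole sequence of $U_{S^c}$. Let $A_i$ be $\sum_\ell e^{-j\theta_{M,\ell}}f_\ell$ evaluated on segment $i$, minus its conditional mean. Up to a known shift, the signal is
\[
\tilde A_M=\frac1{\sqrt{2M}}\sum_{i=1}^M(A_{2i-1}+jA_{2i})+\sqrt q\,\xi .
\]
The $A_i$ are conditionally independent, centered and uniformly bounded. Almost surely, the empirical distributions of $U_{S^c}^k$ on the odd and on the even segments converge to its law. The conditional variance of $\tilde A_M$ then tends to $v_S(F,\theta)$. The conditional mean of $\tilde A_M^2$ tends to zero, because $j^2=-1$. By Lindeberg's theorem, the conditional law of $\tilde A_M$ converges to $\mathcal{CN}(0,v_S(F,\theta))$.

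Relative entropy is jointly lower semicontinuous under weak convergence. Hence $I(\tilde A_M;\tilde A_M+Z)$, computed under the conditional law, almost surely has lower limit at least $\log(1+v_S(F,\theta))$. Its expectation is $I_S(F^{(M)},\theta_M)$, so Fatou's lemma finishes the proof.

\section{Proof of \eqref{eq:gap}}\label{app:gap}

Let $s=\sigma-1$, and take $(L,Q)$ admissible for $\Phi(\cK_0)$. At $x_1=\dots=x_K=0$, the integrand of \eqref{eq:Phi} is
\begin{equation}\label{eq:two}
\log\frac{1+v}{\sigma}-\frac{1+p}{\sigma}+1,\qquad v=p+2\Re\big(we^{-j\nu x_{K+1}}\big),
\end{equation}
where $p=\operatorname{tr}Q$ and $w=\sum_{\ell\le K}Q_{K+1,\ell}$ are step functions of $\nu$. Since $Q\succeq0$, we have $2|w|\le p$ and $v\le2p$. We may assume $L\ge1$, by extending with $p=s$ and $w=0$. We may also assume $p\ge s/2$, because the derivative of \eqref{eq:two} in $p$ is $1/(1+v)-1/\sigma$, which is nonnegative for $p\le s/2$.

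Label the dependent sources $1$ and $2$. For $|\nu|\le1$, let $\varphi_1,\varphi_2$ be real zero-mean, unit-variance functions of them with correlation $\rho$. For $|\nu|>1$, evaluate the same functions on different samples.

Suppose first that $s_{K+1}>0$. Let $f_i=\sqrt p\,\varphi_i/2$ for $i=1,2$, and let the other users be silent. Put
\[
V=e^{-j\nu x_1}f_1+e^{-j\nu x_2}f_2,\qquad
A=\E|V|^2=\frac p2\Big(1+\rho\,\mathbf 1_{\{|\nu|\le1\}}\cos\big(\nu(x_1-x_2)\big)\Big)\ge\frac p2 .
\]
Set $f_{K+1}=wV/A$ and $q=p/2-|w|^2/A\ge0$. For every $x$, this pattern has $p_{[K]}=p$ and $v_{[K]}=v+A-p/2$. Since $\cos1>1/2$,
\[
v_{[K]}\ge v+\frac{\rho p}4\,\mathbf 1_{\{|\nu|\le1\}} .
\]
If $s_{K+1}=0$, then $w=0$, and the choice $f_i=\sqrt{p/2}\,\varphi_i$ gives the same power and the same inequality.

In both cases, $J_{[K]}$ is at least \eqref{eq:two} everywhere. On $|\nu|\le1$ it is larger by at least
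\[
\log\Big(1+\frac{\rho p}{4(1+2p)}\Big)\ge\log\Big(1+\frac{\rho s}{8\sigma}\Big).
\]
The patterns are uniformly continuous in $(\nu,x_1,x_2)$ on each of finitely many intervals of $\nu$. They can therefore be approximated by a design with arbitrarily small loss. Integrating and taking the supremum over $(L,Q)$ gives \eqref{eq:gap}.

\end{document}
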